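# Multirobot rendezvous with unequal visibility sensors: frozen and locked networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies rendezvous for robots whose line-of-sight sensors have unequal ranges. The robots move in a simply connected planar environment and keep a clearance $\epsilon$ from its walls. They are deterministic and memoryless, have no common frame, and know only that the other ranges lie in an interval $[r,R]$. For ranges large compared with $\epsilon$, we determine within a factor of ten the mismatch $R-r$ at which deadlock can become unavoidable. If $R-r>5\epsilon$, some environment contains a connected group of nine robots that no connectivity-maintaining algorithm can move. If $R-r\le\epsilon/2$, no such group exists, and every connected network admits a coordinated motion to rendezvous that keeps all its links. If $R$ is large compared with both $r$ and $\epsilon$, such a motion may not exist: a network with two sensor types can lock inside a simple polygon.**

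## I. INTRODUCTION

A group of robots with short-range sensors is usually brought together by combining two rules. Each robot moves toward the robots it senses, and it restricts its step so that the group does not split. The restriction is an agreement between neighbors, and it is computed from the sensing range. Physical sensors, however, are never identical. In this paper we ask whether rendezvous in a nonconvex environment survives a mismatch between the ranges.

The two rules go back to Ando, Oasa, Suzuki and Yamashita [1] and were developed in [2], [3]. Ganguli, Cortés and Bullo [4] carried them to simply connected environments with line-of-sight sensors. Later work on maintaining line of sight reduces the set of links to be kept [5], or dispenses with a map [6]. The analysis in [4] assumes a common range. In the empty plane this assumption can be relaxed. Kirkpatrick et al. [7, Section 6.2] observe that their convergence algorithm adapts to unknown ranges within a small known factor, provided that the graph of mutual detection is initially connected. *We are not aware of any study of whether this remains possible in the presence of walls.*

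Two lines of geometric work are also relevant. When range is unlimited, every simple polygon has a vertex that can slide along an edge without losing sight of anything [8], [9]. For a common finite range, Lemma II.3 in Appendix II of [4] provides a robot that can move while the others stay still. Both statements suggest that a line-of-sight network cannot jam in an environment without holes. We show that it can.

Our model is that of [4], with individual ranges in $[r,R]$. Two robots are linked when each detects the other. A robot knows its own range but cannot observe those of its neighbors. Connectivity is required throughout each step.

The main contribution is that *every* mismatch is fatal if the clearance $\epsilon$ is small enough. When $R-r>5\epsilon$ and $R/\epsilon$ is large, there is an environment in which no deterministic memoryless algorithm both maintains connectivity and achieves rendezvous. This includes algorithms that discard redundant links.

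We proceed in three steps. First, we exhibit a configuration that every such algorithm leaves fixed. We compare it with configurations that some of its robots cannot distinguish from it, a standard method used for a formation problem in [10]. Second, for $R$ large compared with $r$ and $\epsilon$, we construct a network that even a central planner cannot contract without breaking a link. Here we borrow first-order rigidity from the theory of tensegrities [11]. The construction also defeats every connectivity-maintaining algorithm on an open set of initial positions. Third, we show that neither obstruction occurs when $R-r\le\min\{\epsilon/2,r/20\}$. For this we extend the cutting argument of [4] by estimates that use the thickness of the walls. In this last regime we give a distributed algorithm that keeps making progress, but we do not prove that it converges.

Sections II and III contain the geometric notions and the model. Sections IV, V and VI present the three results. The proofs are collected in Appendices I–III.

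## II. GEOMETRIC NOTIONS

We write $B(p,\rho)$ for a closed disk, $[p,q]$ for a closed segment, $]p,q]$ for the same segment without $p$, and $|pq|$ for its length. As in [4], the robots and their lines of sight are confined to the set $Q_\epsilon$ of points of the environment $Q$ at distance at least $\epsilon>0$ from $\partial Q$. We work directly with this set.

**Definition II.1 (Thick free space)** *A set $F\subset\mathbb R^2$ is* $\epsilon$-thick *if*

(i) *it is homeomorphic to a closed disk;*
(ii) *its boundary consists of finitely many segments and circular arcs; and*
(iii) *its complement is a union of open disks of radius $\epsilon$.*

For a simple polygon $Q$ and small $\epsilon$, the set $Q_\epsilon$ is $\epsilon$-thick. An *exterior disk* is an open disk of radius $\epsilon$ disjoint from $F$. A point $p$ *sees* $q$ if $[p,q]\subset F$, and $\mathcal V(p)$ is the set of points that $p$ sees.

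Let $d_F$ be the shortest-path distance in $F$. Let $\theta_p(x)$ be the direction in which the shortest path from $p$ to $x$ leaves $p$. A set is *relatively convex* if it contains the shortest path between any two of its points. The smallest such set containing $P$ is $\operatorname{rco}(P)$. A *vertex* of $\operatorname{rco}(P)$ is a point of it that is interior to no shortest path contained in it.

**Lemma II.2 (Standard facts)** *In an $\epsilon$-thick free space the following hold.*

(i) *The shortest path between two points is unique and lies in the convex hull of any path joining them. Along shortest paths, the $d_F$-distance to a segment of $F$ is convex and $d_F(\cdot,p)^2$ is strictly convex. A triangle whose sides lie in $F$ lies in $F$.*

(ii) *For each $p$, the set $\mathcal V(p)\cap B(p,\sigma)$ is convex for small $\sigma$.*

(iii) *The map $\theta_p$ is continuous on $F\setminus\{p\}$ and takes finitely many values outside $\mathcal V(p)$. If $\theta_p(x)$ and $\theta_p(y)$ are opposite, the shortest path from $x$ to $y$ passes through $p$. Otherwise it avoids $p$, and along it $\theta_p$ stays in the smaller arc between these directions.*

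(iv) *For finite $P$, the set $\operatorname{rco}(P)$ is compact and is the relative convex hull of its vertices, which belong to $P$.*

Facts (i) and (iii) come from the description of shortest paths and geodesic triangles in [12], [13]. In particular, $(F,d_F)$ is a CAT(0) space [13, Theorem 2.1]. The finitely many directions in (iii) are tangents from $p$ to the boundary arcs. Fact (ii) holds because $\partial F$ has no reflex corner. For relative convex hulls see [14], [4].

**Definition II.3 (Contact)** *Let $F$ be closed, let $[p,q]\subset F$, and let $\nu\ne0$ be perpendicular to $q-p\neq0$. A point $v=(1-\lambda)p+\lambda q$ with $0<\lambda<1$ is a* contact with normal $\nu$ *if $]v,v+w]$ is disjoint from $F$ for some $w$ with $w\cdot\nu<0$.*

A link at full range behaves like a cable, and a link with a contact behaves like a lever.

**Lemma II.4 (Cable and lever inequalities)** *Let $p\ne q$, $t_m\downarrow0$, $(p^m-p)/t_m\to u_p$ and $(q^m-q)/t_m\to u_q$. If $|p^mq^m|\le|pq|$ for all $m$, then*

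$$(u_p-u_q)\cdot(q-p)\ge0.\tag{1}$$

*If $[p^m,q^m]\subset F$ for all $m$, then each contact of $[p,q]$ satisfies*

$$\big((1-\lambda)u_p+\lambda u_q\big)\cdot\nu\ge0.\tag{2}$$

## III. SYNCHRONOUS ROBOTS WITH UNEQUAL VISIBILITY SENSORS

Fix $0<r\le R$ and an $\epsilon$-thick free space $F$. A *configuration* of $n$ robots consists of positions $p_i\in F$ and ranges $r_i\in[r,R]$.

*Sensing model:* The *view* of robot $i$ consists of $r_i$, the region $\mathcal S_i=\mathcal V(p_i)\cap B(p_i,r_i)$, and the positions of the robots in $\mathcal S_i$. It is expressed in a private frame centered at $p_i$, with arbitrary orientation. Our negative results are unchanged if, as in [4], the view also contains the visible part of $\partial Q$ within distance $r_i+\epsilon$.

*Motion model:* An *algorithm* is a map from views to displacements $u_i$ with $\|u_i\|\le s_{\max}$ and $p_i+u_i\in\mathcal S_i$. It may depend on $F$, $r$, $R$ and the step bound $s_{\max}>0$, and it need not be continuous. At each integer time all robots apply it and then travel along $p_i+\tau u_i$, $\tau\in[0,1]$.

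Robots $i$ and $j$ are *linked* if $[p_i,p_j]\subset F$ and $|p_ip_j|\le\min\{r_i,r_j\}$. Connectivity always refers to the graph of links. *Rendezvous* means that all positions converge to one point.

**Definition III.1 (Connectivity maintenance)** *An algorithm* maintains connectivity *if, for all $n$, all configurations and all frames, robots in the same component at $\tau=0$ are in the same component for every $\tau\in[0,1]$.*

For $r=R$ the algorithm of [4] has this property, since its constraint sets are convex and contain the current positions.

**Definition III.2 (Frozen and locked configurations)** *A connected configuration whose positions are not all equal is*

(i) frozen *if every algorithm that maintains connectivity leaves all its robots still, whatever their frames;*
(ii) locked *if its diameter stays bounded away from zero over all continuous motions that keep its links.*

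The first notion concerns distributed algorithms, which may drop links. The second concerns arbitrary coordinated motions, which may not.

## IV. A FROZEN CONFIGURATION

Our first environment is a large disk with three radial walls that almost meet at the center. Each wall has one robot on either side of its tip. A third robot, far away in the opposite bay, sees both along lines that graze the tips. Thus each far robot is held by two levers, and each near robot is held by a lever and by its links to two far robots.

These links are not all at full range. However, any one of them might be, and a robot cannot rule this out.

**Theorem IV.1 (A small mismatch prevents rendezvous)** *There is an absolute constant $K_1$ with the following property. If $R-r>5\epsilon$ and $R\ge K_1\epsilon$, then some $\epsilon$-thick free space $Q_\epsilon$ contains a frozen configuration of nine robots, all of range $R$. Hence no algorithm maintains connectivity in this free space and achieves rendezvous from every connected configuration.*

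**Remarks IV.2** (i) For any $R>r$, the hypotheses hold for all sufficiently small $\epsilon$.

(ii) The proof applies Definition III.1 only to connected configurations of at most twelve robots.

(iii) One can make the ranges equal by discarding all measurements beyond distance $r$. This requires the stronger assumption that the group is initially connected at range $r$. □

## V. LOCKED NETWORKS

The frozen configuration relies on exact tangencies and on the limited knowledge of the robots. For a large mismatch there is an obstruction that relies on neither.

### A. *A rigid framework in a simple polygon*

Let $h$ be large and put $w=(h,20)$. Define further points by their offsets from $w$:

| point | $v$ | $k$ | $j$ | $y$ | $s$ | $z$ |
|---|---|---|---|---|---|---|
| offset | $(4,-1)$ | $(3,-3)$ | $(19,-15)$ | $(39,1)$ | $(7,3)$ | $(9,6)$ |

Write $\bar x$ for the reflection of $x$ in the horizontal axis and $x^*$ for its reflection in the main diagonal. The images of the path $\bar w,w,v,k,j,y,s,z,z^*$ under the eight symmetries of the square bound a simple polygon $F_0$. We call $wvv^*w^*$ and its images the *trapezoids*.

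For small $\sigma>0$, put $a=w+\sigma(0,1)$ and $b=v+\sigma(1,2)$. These points and their images are the *anchors*. The framework has the following *bars*, together with their images under the symmetries:

1. the six bars among $a,b,a^*,b^*$;
2. the bars $a\bar a$, $bk$, $kj$, $kz$ and $jy$;
3. a bar from each of $y,z$ through each of the corners $(-h,\pm20)$, and a bar from $j$ through the corner $(-20,h)$, each ending at a *target* one unit beyond the corner;
4. bars from each target to the four anchors of the trapezoid containing it.

The endpoints of the bars are the *nodes*. Let $P_0$ be this placement of the nodes.

**Proposition V.1 (Rigidity)** *For $h$ large and then $\sigma$ small, all bars lie in $F_0$. Moreover, $P_0$ is isolated among the placements in which every bar lies in $F_0$ and is no longer than in $P_0$.*

### B. *Consequences for rendezvous*

A bar can be imitated by two long-range robots that must see each other and are also joined by a chain of short-range robots.

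**Theorem V.2 (Networks can lock)** *There is an absolute constant $K_2$ with the following property. If $R\ge K_2\max\{r,\epsilon\}$, then there is a simple polygon $Q$ such that $Q_\epsilon$ is $\epsilon$-thick and the following hold in $Q_\epsilon$.*

(i) *For some group of robots with ranges in $\{r,R\}$, a nonempty open set of initial positions gives locked configurations.*

(ii) *For some group of robots with ranges in $[r,R]$, a nonempty open set of initial positions gives connected configurations from which no algorithm that maintains connectivity achieves rendezvous.*

Both ingredients are needed. In a convex environment a homothety contracts any network, and the next section excludes locks when the ranges are equal.

## VI. NEARLY EQUAL RANGES: ALGORITHM DESIGN AND ANALYSIS RESULTS

### A. *The* `Shorter Step Priority Algorithm`

For mutually visible $p$ and $q$, possibly equal, define

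$$W(p,q)=\mathcal V(p)\cap\mathcal V(q)\cap B\Big(\frac{p+q}2,\frac{\max\{r,|pq|\}}2\Big).$$

The disk is that of [1], enlarged for pairs farther apart than $r$. The set $W(p,q)$ need not be convex, so two of its points may fail to see each other. We make the robot that takes the longer step responsible for avoiding this.

TABLE I. `Shorter Step Priority Algorithm`

| | Robot $i$, located at $p$, performs the following steps. |
|---|---|
| 1 | Acquire the set $N_i$ of robot positions in $\mathcal S_i$, including $p$. |
| 2 | Call $x\in\operatorname{rco}(N_i)\cap B(p,s_{\max})$ *admissible* if, for every $q\in N_i$, it lies in $W(p,q)$ and sees all of $W(p,q)\cap B(q,\lVert x-p\rVert)$. |
| 3 | If some segment $[p,x]$ with $x\ne p$ consists of admissible points, select one by a fixed rule and return $u_i=(x-p)/2$. Otherwise return $0$. |

The view determines these sets. Indeed, $\mathcal S_i$ is relatively convex and contains each $W(p,q)$, and two points of $\mathcal S_i$ see each other exactly when their segment lies in $\mathcal S_i$.

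### B. *Absence of frozen and locked configurations*

**Theorem VI.1 (A tolerable mismatch)** *Let $F$ be $\epsilon$-thick and let $R-r\le\min\{\epsilon/2,r/20\}$.*

(i) *The algorithm in Table I maintains connectivity and never enlarges the relative convex hull of the positions. For $n$ connected robots that are not all at one point, this hull becomes strictly smaller within $n$ steps. In particular, no configuration is frozen.*

(ii) *Every connected configuration can be brought to a single point by a continuous motion that keeps all its links. In particular, no configuration is locked.*

Together with Theorem IV.1, this places the onset of frozen configurations between $R-r=\epsilon/2$ and $R-r=5\epsilon$, whenever $r/\epsilon$ is large enough.

## VII. CONCLUSIONS

Equality of the sensing ranges is an essential hypothesis for line-of-sight rendezvous. A mismatch of a few times the clearance already defeats every memoryless algorithm of our model that maintains connectivity. A large mismatch allows networks that cannot be contracted at all without losing a link.

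Two questions remain open. Theorem VI.1(i) gives no lower bound on the progress made, so it does not establish convergence of a distributed algorithm. We also do not know the smallest ratio $R/r$ at which locked configurations appear.

## APPENDIX I
## PROOFS OF RESULTS IN SECTIONS II AND IV

*Proof of Lemma II.4:* Expanding $|p^mq^m|^2$ gives (1). For large $m$, the segment $[p^m,q^m]$ meets the line $v+\mathbb Rw$ at a point $v^m=(1-\lambda_m)p^m+\lambda_mq^m$, where $\lambda_m\to\lambda$. Since $v^m\notin\,]v,v+w]$,

$$0\le(v^m-v)\cdot\nu=\big((1-\lambda_m)(p^m-p)+\lambda_m(q^m-q)\big)\cdot\nu.$$

Dividing by $t_m$ and passing to the limit gives (2). ■

*Proof of Theorem IV.1:* Choose a unit of length larger than $\epsilon$ and at most $\min\{2\epsilon,(R-r)/5\}$. Then $\epsilon<1$, $r\le R-5$ and $R\ge K_1/2$. The construction depends only on $R$, and all limits below are for $R\to\infty$.

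*The environment.* Define a small angle $\alpha$ and lengths $d,L$ by

$$R=\cot\alpha+\tfrac14,\qquad d=\frac4{\sqrt3\cos\alpha+3\sin\alpha},\qquad L=\frac1{\sin\alpha}-d.$$

Thus $d\to d_0=4/\sqrt3$. Take the three radial rays in directions $270^\circ$, $30^\circ$ and $150^\circ$, each starting at distance $d$ from the origin. Their open unit neighborhoods are the *walls*. Let $F$ be $B(0,4R)$ minus the walls.

This set is $\epsilon$-thick. It equals $Q_\epsilon$, where $Q$ is $B(0,4R+\epsilon)$ minus the open $(1-\epsilon)$-neighborhoods of the rays. We call the three sectors between the rays *bays*.

*The configuration.* Put $z=(0,L)$, $e=(-\sin\alpha,\cos\alpha)$, $\nu=(\cos\alpha,\sin\alpha)$ and $k=z-Re$. The definitions of $d$ and $L$ give

$$\nu\cdot\big((0,-d)-z\big)=-1,\qquad \nu\cdot\big((\tfrac{\sqrt3}2d,\tfrac12d)-z\big)=1.$$

Hence $[k,z]$ lies in $F$ and has two contacts. One is with the southern wall, has normal $\nu$, and is at distance $1/4$ from $k$. The other is with the northeastern wall, has normal $-\nu$, and is at distance less than $4$ from $k$.

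The six symmetries of $F$ map $z$ to three *far* robots and $k$ to six *near* robots. Give all nine the range $R$. Let $z'$ and $k'$ be the far robot and the other near robot in the bay of $k$.

We have $k\to(1,-d_0-\frac14)$ and $z'=L(\frac{\sqrt3}2,-\frac12)$. Therefore $\ell=|kz'|=|k'z'|$ satisfies

$$R-\ell\ \to\ \tfrac{\sqrt3}2+\tfrac32\big(d_0+\tfrac14\big)=4.70\ldots,$$

and so $R-5<\ell<R$.

Robot $k$ detects exactly $z,z',k'$. Indeed, $k,k',z'$ lie in a convex wedge free of walls. In the limit, the segments from $k$ to the four robots with negative abscissa enter the southern wall. The segment to the remaining robot, near $(1.72,2.15)$, passes within distance $1/2$ of the start of the northeastern ray. These obstructions persist for large $R$.

The far robots are $\sqrt3L>R$ apart. By symmetry this determines all links, and the configuration is connected. Fix the frames and an algorithm that maintains connectivity.

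We use the following observation twice. Unlinked pairs remain unlinked for small $\tau$. Hence every bridge of a connected configuration persists for small $\tau$. It therefore satisfies (2), and also (1) if its length equals the smaller of the two ranges.

*The near robots do not move.* Form a second configuration from $k,z,z',k'$, with respective ranges $R,R,\ell,R-5$. For $f\in\{z,z'\}$ and each of the two unit vectors $g$ at $45^\circ$ from the direction $f/\|f\|$, add helpers of range $\ell$ at $f+\ell g$ and $f+2\ell g$.

Since $\sin60^\circ+\sin15^\circ>1.1$, each helper is more than $1.1R$ from $\partial F$. It is also more than $1.1R$ from all robots other than those adjacent to it on its own ray. Robot $k'$ is linked only to $k$. The links therefore form a tree, and the view of $k$ is unchanged.

The view of a helper $m=f+\ell g$ is invariant under a half-turn. Turning its frame by $180^\circ$ reverses its displacement, so we may choose the frame with $u_m\cdot g\ge0$. Then (1) gives $u_f\cdot g\ge0$ for both choices of $g$. Thus $u_f$ is zero or within $45^\circ$ of the outward radial direction.

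Let $e'$ be the unit vector from $k$ to $z'$. Applying (1) to $kz$ and $kz'$, we obtain

$$u_k\cdot e\ge u_z\cdot e\ge\tfrac12\|u_z\|,\qquad u_k\cdot e'\ge u_{z'}\cdot e'\ge0.$$

Inequality (2) at the northeastern contact, where $\lambda<4/R$, gives

$$u_k\cdot\nu\le\frac{\lambda}{1-\lambda}\|u_z\|\le\frac{2\lambda}{1-\lambda}\,u_k\cdot e.$$

Write $e'=e\cos\gamma+\nu\sin\gamma$, where $\gamma\to120^\circ$. Then

$$0\le u_k\cdot e'\le\Big(\cos\gamma+\frac{2\lambda}{1-\lambda}\Big)u_k\cdot e.$$

The coefficient is negative and $u_k\cdot e\ge0$, so $u_k\cdot e=u_k\cdot e'=0$. Hence $u_k=0$ whenever $k$ has this view. The same reasoning applies to every near robot.

*The far robots do not move.* From the original configuration retain $z$, $k$ and the robots they detect. Change only the range of $z'$, to $\ell$. Then $z'$ is linked only to $k$ and $k'$, and $k'$ is linked only to $k$ and $z'$. The new configuration is connected, and $zk$ is a bridge.

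The views of $z$ and $k$ are unchanged, so $u_k=0$. The two contacts now give $u_z\cdot\nu=0$. The mirror-image argument gives $u_z\cdot(-\cos\alpha,\sin\alpha)=0$. These two vectors are independent, so $u_z=0$, and likewise for the other far robots. ■

## APPENDIX II
## PROOFS OF RESULTS IN SECTION V

*Proof of Proposition V.1:* We first check the bars, using coordinates $(x_1,x_2)$ relative to $w$. As $h\to\infty$, the long bars from $y$ and $z$ tend to leftward rays at heights $1$ and $6$. The long bar from $j$ tends to the upward ray on $x_1+x_2=4$. Apart from their origins, these rays miss the boundary chain.

Each long bar then crosses the central region and passes its corner into a trapezoid. Up to symmetry, the targets tend to the offsets $(1,0)$ and $(1,1)/\sqrt2$, which are interior to the trapezoid. For small $\sigma$, the convex quadrilateral $abb^*a^*$ lies in $F_0$ and contains its targets. The bars $a\bar a$, $bk$ and $kz$ extend edges of $F_0$ into its interior, and $kj$, $jy$ are edges.

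We use the following contacts: $w$ on $a\bar a$, with normal $(-1,0)$; $v$ on $bk$, with normal $(2,-1)$; $s$ on $kz$, with normal $(-3,2)$; and the corner on each long bar. Consider the system consisting of (1) for all bars and (2) for these contacts and their images.

If $P_0$ were not isolated, a limit of normalized displacements would be a nonzero solution, by Lemma II.4. The coefficients of the system are continuous at $\sigma=0$. By compactness of the unit sphere, it suffices to show that the limiting system at $\sigma=0$ has only the zero solution.

*Anchors.* Put $g=(-1,1)$, $u_a'=(u_{a^*})^*$ and $u_b'=(u_{b^*})^*$. The contacts at $w,v$ and the bar $ab$ give

$$u_a\cdot(-1,0)\ge0,\qquad u_b\cdot(2,-1)\ge0,\qquad (u_a-u_b)\cdot(4,-1)\ge0.\tag{3}$$

The primed vectors satisfy (3) as well. The bars $aa^*$ and $bb^*$ give

$$(u_a+u_a')\cdot g\ge0,\qquad(u_b+u_b')\cdot g\ge0.\tag{4}$$

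Add the identity

$$3u_a\cdot(-1,0)+3u_b\cdot(2,-1)+(u_a-u_b)\cdot(4,-1)+u_a\cdot g+2u_b\cdot g=0$$

to its primed version. It follows that equality holds throughout (3), its primed version, and (4). Hence, for some $\beta$,

$$u_a=-u_a'=\beta(0,-2),\qquad u_b=-u_b'=\beta(1,2).$$

Since $v^*-w=(19-h,h-16)$, the bar $ab^*$ gives $\beta(3h-54)\le0$. The bar $a^*b$ gives the reverse inequality. So $u$ vanishes at all anchors.

*Other nodes.* A vector is zero if it has nonnegative inner product with vectors that positively span the plane. We apply this in the following order.

1. A target is interior to its trapezoid, so its four bars to anchors positively span.
2. At $y$, the normals of the two long bars point out of the angle between them. These normals and the directions of the two bars positively span. The same holds at $z$.
3. At $j$, the long bar has limiting direction $(-1,1)$ and limiting normal $(-1,-1)$, and the bar $jy$ has direction $(5,4)$. We have $(-1,1)+9(-1,-1)+2(5,4)=0$, and positive spanning persists for large $h$.
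4. At $k$, the bar $kz$ has direction $(2,3)$ and normal $(-3,2)$, and the bar $kj$ has direction $(4,-3)$. We have $(2,3)+18(-3,2)+13(4,-3)=0$.

At each stage $u$ is already known to vanish at the other ends of the bars used. Thus $u=0$. ■

*Proof of Theorem V.2:* Fix $h$ and $\sigma$ as in Proposition V.1, and let $\ell_0$ be the length of the shortest bar. Let $Y_\delta$ be the compact set of placements in which every bar lies in $F_0+B(0,\delta)$ and is at most $\delta$ longer than in $P_0$.

Measure the distance between placements by the largest displacement of a node. Choose $0<\eta\le\ell_0/10$ so that $Y_0$ has no point at distance exactly $\eta$ from $P_0$. By compactness, the same holds for $Y_\delta$ with some $0<\delta\le\ell_0/10$. Therefore:

($\ast$) *A path in $Y_\delta$ that starts within distance $\eta$ of $P_0$ stays within distance $\eta$ of $P_0$.*

Take a simple polygon $Q\subset F_0+B(0,\delta)$ containing $F_0$ in its interior. Scale so that $R=10h$. If $K_2$ is large, then $r$ and $\epsilon$ are as small as we wish. In particular, $r\le\delta$, the set $Q_\epsilon$ is $\epsilon$-thick, and its interior contains $F_0$. Place a robot of range $R$ at each node.

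For (i), divide each bar, of length $\ell$, into $\lfloor\ell/r\rfloor+1$ equal pieces. Place robots of range $r$ at the division points. The bars and the pieces are links, and remain so under small changes of the positions. While these links are kept, each bar lies in $Q_\epsilon$ and has length at most $\ell+r$. By ($\ast$), the configuration is locked.

For (ii), place instead one robot of range $(\ell+\delta)/2$ at the midpoint of each bar. The number $n$ of robots is now an absolute constant, so we may assume $nr<\ell_0/4$. Call the bars and their halves the *designated* links. They are present for all initial positions near the ones described. As long as they have been kept, ($\ast$) applies, and each has length at least $\ell_0/2-2\eta-\delta/2\ge\ell_0/4$.

It remains to show that an algorithm that maintains connectivity keeps them forever. Otherwise, let $t^*$ be the largest real time up to which all are kept. Each designated pair is more than $nr$ apart for a short time after $t^*$.

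Fix such a pair, and at time $\lfloor t^*\rfloor$ replace the ranges of all other robots by $r$. The two robots have the same views as before, so they make the same moves. They must remain in one component during this step. Every indirect simple path between them now has length less than $nr$. Hence their direct link persists beyond $t^*$. This holds for each designated pair, a contradiction. ■

## APPENDIX III
## ADDITIONAL ANALYSIS RESULTS AND PROOF OF THEOREM VI.1

An $\epsilon$-thick set is also thick for every smaller parameter. We may therefore assume

$$R-r\le\epsilon/2,\qquad r\ge10\epsilon.\tag{5}$$

Let $P$ be the set of positions of a connected configuration, with $|P|\ge2$, and let $H=\operatorname{rco}(P)$. Two distinct points of $P$ are *neighbors* if they see each other and are at most $R$ apart. Every point has a neighbor.

At a vertex $p$, the directions $\theta_p(q)$, $q\in P\setminus\{p\}$, lie in an arc of length less than $\pi$. Otherwise two would be opposite or three would positively span, and $p$ would be interior to a shortest path in $H$. By Lemma II.2(iii), the same arc contains $\theta_p(H\setminus\{p\})$. We regard $\theta_p$ as a real number that increases to the left.

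A segment $[p,q]\subset F$ is *touched on the left* at $v\in\,]p,q]$ if an exterior disk is tangent to its line at $v$, on the left. Touching on the right is defined likewise. A vertex $p$ is *free* if some direction $\theta$, in the closed arc spanned by its neighbors, satisfies the following for every neighbor $q$:

$$\begin{aligned}&\theta\le\theta_p(q)&&\text{if $[p,q]$ is touched on the left,}\\&\theta\ge\theta_p(q)&&\text{if $[p,q]$ is touched on the right,}\\&|\theta-\theta_p(q)|<\pi/2&&\text{if }|pq|\ge r.\end{aligned}\tag{6}$$

Each condition defines an interval containing $\theta_p(q)$. If $p$ is not free, two of these intervals are disjoint, and they are not both of the third kind. Up to reflection, $p$ then has neighbors $k,j$ such that $\theta_p(k)<\theta_p(j)$, the segment $[p,k]$ is touched on the left, and one of the following holds:

- *Fork:* $[p,j]$ is touched on the right.
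- *Tether:* $|pj|\ge r$ and $\theta_p(j)-\theta_p(k)\ge\pi/2$.

Let $v$ be a point at which $[p,k]$ is touched on the left. We call $g=[p,v]$ a *gate* at $p$, and put

$$A_g=\{x\in H\setminus\{p\}\mid\theta_p(x)>\theta_p(v)\},\qquad C_g=H\setminus A_g.$$

Mirror images are also gates, and a gate is understood to carry its side. Note that $j\in A_g$. A fork has two gates, whose sets $A_g$ together cover $H\setminus\{p\}$.

**Lemma A.1 (Properties of gates)** *For a gate $g=[p,v]$ as above:*

(i) *$A_g$ and $C_g$ are connected, $A_g$ is open in $H$, and its boundary in $H$ lies in $g$;*
(ii) *a point of $A_g$ that sees a point of $g$ lies strictly to the left of the line of $g$;*
(iii) *some vertex in $C_g$ sees no point of $A_g$.*

*Proof:* By Lemma II.2(iii), $A_g$ is open and relatively convex. The set $C_g$ contains the shortest path from $p$ to each of its points. Let $x\ne p$ be a boundary point of $A_g$, and take $x_m\to x$ in $A_g$. The values $\theta_p(x_m)$ tend to $\theta_p(v)$ from above, so $p$ sees $x_m$ for large $m$. Thus $x$ is on the ray from $p$ through $v$. It is not beyond $v$, since $[p,x_m]$ would then meet the exterior disk at $v$. This proves (i).

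Suppose that $b$ sees $y\in g$ and lies in the closed right half-plane. The path $p,y,b$ lies in that half-plane, and hence so does the shortest path from $p$ to $b$. Then $b\notin A_g$, which proves (ii).

All shortest paths leave $v$ into the closed right half-plane. By Lemma II.2(iii), the points $x\in H\setminus\{v\}$ for which $\theta_v(x)$ is not the direction of $v-p$ form a relatively convex set. This set omits $v$, so it omits a vertex $x$. The shortest path from $p$ to $x$ contains $v$. Hence $x\in C_g$ and $d_F(p,x)\ge|pv|+|vx|$.

Suppose that $x$ sees some $b\in A_g$. By (i), $[x,b]$ meets $g$ at a point $y$, and by (ii), $b$ is strictly to the left. The exterior disk at $v$ forces $y\ne v$. Therefore $x\ne y$, and $x$ is strictly to the right. But then $d_F(p,x)\le|py|+|yx|<|pv|+|vx|$, a contradiction. ■

By (i), a connected subset of $H$ that misses $g$ is either contained in $A_g$ or disjoint from it. The next lemma is the only place where (5) is used.

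**Lemma A.2 (The far side of a tether)** *Suppose that no vertex is free, and let $g$ be the gate of a tether. Then some gate $g_1$ satisfies $g_1\subset A_g$ and $g\subset A_{g_1}$.*

*Proof:* Let $f=d_F(\cdot,g)$, and let $D$ be its maximum on the compact set $A_g\cup g$. The tether gives $D\ge f(j)\ge|pj|\ge r$. Among the maximizers choose a point $o$ farthest from $p$ in $d_F$. It lies in the open set $A_g$, and the convexity statements in Lemma II.2(i) show that it is a vertex of $H$.

It suffices to find a gate $g_1$ at $o$ that misses $g$ and satisfies $g\subset A_{g_1}$.

*Case 1: $o$ has a fork,* with gates $g_1=[o,v_1]$ and $g_2=[o,v_2]$. Suppose that $g$ misses $g_1$. If $g\subset A_{g_1}$, we are done. Otherwise $g$ is disjoint from $A_{g_1}$, so it misses $g_2$ and lies in $A_{g_2}$. The same applies with the indices exchanged.

It remains to exclude that $g$ meets both gates, at points $y_1$ and $y_2$. Assume $|ov_1|\le|ov_2|$, and let $O$, with center $c$, be the exterior disk at $v_1$ on the side facing $g_2$. Every ray from $o$ that meets $O$ enters it before distance $|ov_1|$. Since $g_2$ misses $O$, the center $c$ lies in the angle between the gates.

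The triangle $oy_1y_2$ lies in $F$. Hence the ray from $o$ to $c$ reaches $g$ inside $F$, no later than it reaches $O$. This gives

$$r\le D\le|oc|-\epsilon\le\sqrt{R^2+\epsilon^2}-\epsilon.$$

With $R\le r+\epsilon/2$, we get $r\le\epsilon/4$, contrary to (5).

*Case 2: $o$ has a tether,* with gate $g_1=[o,v_1]$, touched on the left, and long neighbor $j_1$. Let $x\in\,]o,j_1]\cap A_g$; such points exist near $o$. The shortest path from $x$ to $g$ misses $g_1$. Indeed, the angle at $o$ is at least $\pi/2$, so a point $x'\in g_1$ on this path would give

$$f(x)\ge|xx'|+f(x')>|ox'|+f(x')\ge D.$$

The path therefore ends in $g\cap A_{g_1}$. If $g$ misses $g_1$, it follows that $g\subset A_{g_1}$, as required.

Suppose instead that $y\in g\cap g_1$. Then $r\le D\le|oy|\le R$. By Lemma A.1(ii), $g\cap A_{g_1}$ lies in the part $g^+$ of $g$ strictly to the left of the line of $g_1$. This part is a nonempty segment issuing from $y$.

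Assume first that $g^+$ is shorter than $3\epsilon$. The segment $]o,j_1]$ is strictly to the left of that line and at distance at least $r$ from $y$, so it misses $g$. Thus $j_1\in A_g$, and its shortest path to $g$ ends in $g^+$. By (5),

$$f(j_1)\ge|j_1y|-3\epsilon\ge\sqrt2\,r-3\epsilon>R\ge D,$$

which is impossible.

Assume now that $g^+$ has length at least $3\epsilon$. Let $\phi$ be the angle at $y$ between $g^+$ and $[y,o]$, and put $t=\tan(\phi/2)>0$. The tangents from $y$ to the exterior disk at $v_1$ have length $|yv_1|\le R-r\le\epsilon/2$. Since $g^+$ misses this disk,

$$\epsilon t\le|yv_1|\le\epsilon/2.$$

The sector of radius $\epsilon$ at $y$, between $g^+$ and $[y,o]$, lies in $F$. To see this, note that an exterior disk meeting it would lie in $B(y,3\epsilon)$, and hence inside the wedge formed by the two segments. Its distance from $y$ would then be at least $\epsilon/\sin(\phi/2)-\epsilon\ge(\sqrt5-1)\epsilon>\epsilon$.

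We can therefore travel from $o$ along $g_1$, stop at distance $\epsilon$ from $y$, and continue perpendicularly to $g^+$. Since $|oy|\le R-\epsilon t$ and $\sin\phi<2t$,

$$D\le|oy|-\epsilon+\epsilon\sin\phi<R-\epsilon(1-t)\le R-\epsilon/2\le r.$$

This contradicts $D\ge r$. ■

**Proposition A.3 (Existence of a free vertex)** *Some vertex of $H$ is free.*

*Proof:* Suppose not, and choose a gate $g_0$ that minimizes $|P\cap C_{g_0}|$. By Lemma A.1(iii), some vertex $p\in C_{g_0}$ sees no point of $A_{g_0}$. Any gate $g$ at $p$ misses $A_{g_0}$, so $A_{g_0}$ is contained in $A_g$ or disjoint from it.

In the first case $C_g\subset C_{g_0}$. The neighbor of $p$ in $A_g$ lies in $C_{g_0}\setminus C_g$, contrary to minimality. So $A_g\cap A_{g_0}=\emptyset$ for every gate $g$ at $p$. This excludes a fork at $p$.

Hence $p$ has a tether, with gate $g$. Take $g_1$ from Lemma A.2. The connected set $C_g$ misses $g_1$ and contains $g\subset A_{g_1}$, so $C_g\subset A_{g_1}$. Thus

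$$C_{g_1}\subset A_g\subset C_{g_0}\setminus\{p\},$$

again contrary to minimality. ■

**Lemma A.4 (Motion of a free vertex)** *Let $p$ be free and let $N$ be a nonempty set of its neighbors. There is a unit vector $e$ such that, for all small $\sigma>0$, the point $x_\sigma=p+\sigma e$ is admissible in the sense of Table I for the set $N\cup\{p\}$.*

*Proof:* Take $\theta$ satisfying (6), and replace it by the nearest direction in the arc spanned by $N$. The conditions for $q\in N$ still hold, since each is an interval containing $\theta_p(q)$. Let $e$ have this direction.

By Lemma II.2(ii), for small $\sigma$ we have $x_\sigma\in\operatorname{rco}(N\cup\{p\})$, and the requirements for $q=p$ hold. For $q\in N$, the point $x_\sigma$ lies in the disk defining $W(p,q)$. If $|pq|<r$, this is because $p$ is interior to that disk. Otherwise it follows from the third condition in (6).

It remains to show that $x_\sigma$ sees each $y\in W(p,q)\cap B(q,\sigma)$, including $q$ itself. If $\theta=\theta_p(q)$, then $x_\sigma$ lies in the triangle $pqy\subset F$, and we are done. Otherwise assume $\theta>\theta_p(q)$, so that $[p,q]$ is not touched on the left.

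Suppose that the claim fails at points $y_\sigma$, along a sequence $\sigma\to0$. An exterior disk, with center $c_\sigma$, then meets $[x_\sigma,y_\sigma]$ but contains neither endpoint. The foot $\xi_\sigma$ of the perpendicular from $c_\sigma$ lies on this segment and in the disk.

Pass to limits $c$ and $\xi\in[p,q]$. By Lemma II.2(ii), the triangles $px_\sigma y_\sigma$ lie in $F$ within a fixed neighborhood of $p$, so $\xi\ne p$. The limiting disk is exterior and tangent to the line $pq$ at $\xi$. It must therefore be on the right.

For small $\sigma$, the points $c_\sigma$ and $\xi_\sigma$ are then on opposite sides of the line $py_\sigma$. The projection of $\xi_\sigma$ onto this line belongs to $[p,y_\sigma]\subset F$ and is closer to $c_\sigma$ than $\xi_\sigma$ is. This contradicts the disk being exterior. ■

*Proof of Theorem VI.1:* We begin with (i). Consider linked robots $i,j$ at $p,q$, and let $x,y$ be their positions at some instant of the step. Both lie in $W(p,q)$, so $|xy|\le\max\{r,|pq|\}\le\min\{r_i,r_j\}$. If, say, $|qy|\le|px|$, then $x$ sees $y$ by admissibility. Thus every link is kept.

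All robots remain in $H$. A robot that moves ends at the midpoint of a segment in $H$, and hence not at a vertex. Let $p$ be the free vertex given by Proposition A.3. By connectivity, some robot at $p$ detects another position, and by Lemma A.4 that robot moves. So the number of robots at vertices of $H$ decreases at every step that starts with hull $H$. Within $n$ steps a vertex is vacated, and the hull becomes strictly smaller.

For (ii), consider the set of position vectors in $F^n$ at which all the initial links are present. It is compact and semialgebraic. The component $\mathcal C$ containing the initial positions is therefore compact and path connected.

The hulls of the elements of $\mathcal C$ have a minimal member $H$ under inclusion. This follows from Zorn's lemma, since by compactness the intersection of any chain of hulls contains the positions of some element of $\mathcal C$.

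Suppose that $H$ is not a point. Take an element of $\mathcal C$ with hull $H$ and a free vertex $p$. Apply Lemma A.4 to all neighbors of $p$, and move all robots at $p$ together to $x_\sigma$. Every link is kept, so the new positions belong to $\mathcal C$. They lie in the relatively convex set $H\setminus\{p\}$, contrary to minimality. Hence $\mathcal C$ contains a configuration with all robots at one point. ■
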